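\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}.\ }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}.\ }
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bP}{\overline{\Phi}}

\begin{document}

\title{A short proof of the second order expansion for maxima of bivariate
Gaussian triangular arrays under power normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Weng and Liao (2017) obtained the pointwise second order
expansion of the distribution of power normalized maxima of a bivariate Gaussian
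triangular array, under a second order H\"usler--Reiss condition with parameter
$0<\lambda<\infty$. We give a short proof and restore a factor missing from their
printed coefficient. The exceedance region is cut into two wedges, after which
only Mills' ratio and Taylor's formula are needed. Our estimate is uniform in the
correlation, so it also yields their first order theorem and, under their
conditions on the correlations, their expansions for $\lambda=0$ and
$\lambda=\infty$.

\medskip
\noindent{\bf Keywords:} H\"usler--Reiss distribution; Gaussian triangular array;
Power normalization; Second order expansion; Owen's decomposition

\section{Introduction}\label{sec1}

Consider a triangular array whose $n$th row consists of $n$ independent Gaussian
pairs with standard margins and correlation $\rho_n$. Write $F$ for the
distribution function of one such pair, so that the componentwise maximum of the
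row has distribution function $F^n$. Let $\Phi$ and $\varphi$ be the standard
Gaussian distribution function and density, and put $\bP=1-\Phi$. For $n\ge3$
define $b_n>0$ and $\lambda_n\ge0$ by
\begin{equation}\label{bn}
n\bP(b_n)=1,\qquad \lambda_n^2=\tfrac12 b_n^2(1-\rho_n).
\end{equation}
H\"usler and Reiss (1989) proved that if
\begin{equation}\label{HR}
\lim_{n\to\infty}\lambda_n=\lambda\in[0,\infty],
\end{equation}
then $F^n(b_n+x/b_n,b_n+y/b_n)$ converges to
\[
H_\lambda(x,y)=\exp\left(-e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)
-e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)\right),\qquad x,y\in\R,
\]
where $H_0(x,y)=\exp(-e^{-\min(x,y)})$ and $H_\infty(x,y)=\exp(-e^{-x}-e^{-y})$.

Hashorva (2005, 2006) extended this theorem to elliptical arrays, and Molchanov
and Schmutz (2027) give a short derivation of the Gaussian limit for finite
$\lambda$. Expansions go back to Nair (1981) in one dimension. In two dimensions
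they are due to Frick and Reiss (2013) for the Gaussian copula, Hashorva et al.\
(2016) for linear normalization, Zhou and Peng (2016) for powered maxima, and
Liao et al.\ (2016) for elliptical arrays with bounded radius. Weng and Liao
(2017) treated power normalization, where the thresholds are
\begin{equation}\label{un}
u_n(x)=b_nx^{b_n^{-2}},\qquad x>0.
\end{equation}
Their main theorem gives the term of order $b_n^{-2}$ in $F^n(u_n(x),u_n(y))$,
for fixed $x,y>0$, when $0<\lambda<\infty$ and $b_n^2(\lambda-\lambda_n)$ has a
finite limit.

Our purpose is to simplify the proof of that theorem. Let $(X,Y)$ have
distribution function $F$, and let $u,v$ be the two thresholds. Weng and Liao,
like Hashorva et al.\ and Zhou and Peng, start from
\[
1-F(u,v)=\pk{X>u}+\pk{X\le u,\ Y>v}
\]
and condition on $Y$. The conditional probability of $\{X\le u\}$ changes by an
amount of order one over the relevant range of $Y$, so it has to be expanded
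under an integral sign. Under power normalization they truncate the integral,
control the remainders, and evaluate four integrals by parts. Many of the
resulting terms then cancel. We start instead from
\begin{equation}\label{cut}
1-F(u,v)=\pk{X>u,\ \frac Yv\le\frac Xu}+\pk{Y>v,\ \frac Xu\le\frac Yv},
\end{equation}
valid for $u,v>0$ and $|\rho_n|<1$. On each of these two wedges the conditional
probability changes only by $O(b_n^{-2})$. The conditioning variable may
therefore be replaced by its mean, at a cost of $O(b_n^{-4})$. The truncation
and the four integrals disappear.

The ingredients are classical. The cut \eqref{cut} underlies Owen's (1956)
expression for the bivariate Gaussian distribution through two $T$-functions,
and we recall its polar form from the work on elliptical arrays cited above.
Replacing a truncated Gaussian variable by its mean inside $\Phi$ is the
approximation that Cox and Wermuth (1991) applied to quadrants. Identity
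\eqref{bs} below is familiar from the Black--Scholes formula; see Molchanov and
Schmutz (2027, Section 3.2). What we add is the observation that on a wedge the
replacement is accurate beyond second order, uniformly in the correlation, and
the proofs that result from it.

Section \ref{sec2} states the theorems. Section \ref{secN} illustrates the
correction to the printed coefficient and is not used elsewhere. Section
\ref{sec4} contains the proofs.

\section{Main results}\label{sec2}

The four theorems below are those of Weng and Liao (2017), with their hypotheses
and numbering. Theorem \ref{th2} is the main one. We keep the notation
\eqref{bn} and \eqref{un}, and set
\[
s(x)=x^{-1}\big(\ln x+(\ln x)^2\big),\qquad x>0.
\]
We begin with the limit distribution.

\begin{theorem}\label{th1}
Let $\lambda\in[0,\infty]$. Condition \eqref{HR} is equivalent to
\begin{equation}\label{first}
\lim_{n\to\infty}\ \sup_{x,y>0}
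\big|F^n(u_n(x),u_n(y))-H_\lambda(\ln x,\ln y)\big|=0.
\end{equation}
\end{theorem}

The next term depends on the speed of convergence in \eqref{HR}. For
$0<\lambda<\infty$ and $x,y>0$ put
\[
p=\lambda+\frac{\ln(y/x)}{2\lambda},\qquad q=\lambda-\frac{\ln(y/x)}{2\lambda}.
\]

\begin{theorem}\label{th2}
Suppose that $0<\lambda<\infty$ and
\begin{equation}\label{HR2}
\lim_{n\to\infty}b_n^2(\lambda-\lambda_n)=\tau\in\R.
\end{equation}
Then, for all $x,y>0$,
\begin{equation}\label{main}
\lim_{n\to\infty}b_n^2\big(F^n(u_n(x),u_n(y))-H_\lambda(\ln x,\ln y)\big)
=\kappa(x,y,\lambda,\tau)H_\lambda(\ln x,\ln y),
\end{equation}
where
\begin{equation}\label{kappa}
\kappa(x,y,\lambda,\tau)=s(x)\Phi(p)+s(y)\Phi(q)
+\big(2\tau-\lambda^3-2\lambda-\lambda\ln(xy)\big)\,x^{-1}\varphi(p).
\end{equation}
\end{theorem}

\begin{remark}\label{misprint}
Formula (4.13) in the arXiv version of Weng and Liao (2017) lacks the factor
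$x^{-1}$ in the last term of \eqref{kappa}. This is a slip: the factor is present
in the displays from which they assemble that formula. Without it $\kappa$ would
not be symmetric in $x$ and $y$, whereas the left side of \eqref{main} is.
\end{remark}

The last two theorems concern $\lambda=\infty$ and $\lambda=0$.

\begin{theorem}\label{th3}
Suppose that $\rho_n\in[-1,1)$ and $\ln b_n/(b_n^2(1-\rho_n))\to0$. Then, for
all $x,y>0$,
\[
\lim_{n\to\infty}b_n^2\big(F^n(u_n(x),u_n(y))-H_\infty(\ln x,\ln y)\big)
=(s(x)+s(y))H_\infty(\ln x,\ln y).
\]
\end{theorem}

\begin{theorem}\label{th4}
Suppose that $\rho_n\in(0,1]$ and $b_n^6(1-\rho_n)\to0$. Then, for all $x,y>0$,
\[
\lim_{n\to\infty}b_n^2\big(F^n(u_n(x),u_n(y))-H_0(\ln x,\ln y)\big)
=s(\min(x,y))H_0(\ln x,\ln y).
\]
\end{theorem}

\section{Numerical analysis}\label{secN}

The factor in Remark \ref{misprint} accounts for an asymmetry in Table 1 of Weng
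and Liao (2017), where $\lambda=2$ and $\tau=3$. For $n=10^3$ that table reports
second order errors of $0.00823$ at $(x,y)=(4,100)$ and $0.26446$ at $(100,4)$,
although the two should be equal. Write $H=H_\lambda(\ln x,\ln y)$, and let
$\tilde\kappa$ be the coefficient without the factor. The size of $F^n-H$ below
is taken from their table. The other columns are evaluated from the formulas.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & $F^n-H$ & $b_n^{-2}\kappa H$ & $b_n^{-2}\tilde\kappa H$
& $b_n^{-2}\tilde\kappa H$\\
 & at both points & at both points & at $(4,100)$ & at $(100,4)$\\
\hline
$10^3$ & $0.0656$ & $0.0823$ & $0.0738$ & $-0.1989$\\
$10^4$ & $0.0480$ & $0.0569$ & $0.0510$ & $-0.1373$\\
\hline
\end{tabular}
\end{center}
The last two columns reproduce the reported errors. With \eqref{kappa} the error
is the same at both points, about $0.017$ for $n=10^3$ and $0.009$ for $n=10^4$.

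\section{Proofs}\label{sec4}

Fix $x,y>0$ and abbreviate
\[
\ep=b_n^{-2},\qquad u=u_n(x)=b_nx^{\ep},\qquad v=u_n(y)=b_ny^{\ep}.
\]
We use the standard expansion of Mills' ratio (Abramowitz and Stegun, 1964,
26.2.12),
\begin{equation}\label{mills}
\bP(t)=t^{-1}\varphi(t)\big(1-t^{-2}+O(t^{-4})\big),\qquad t\to\infty.
\end{equation}
In particular $n^{-1}=\bP(b_n)=O(\ep^2)$. The first lemma estimates the
probability of one wedge, and the second adds the two wedges.

\begin{lemma}\label{le1}
Let $X$ and $Z$ be independent standard Gaussian variables. Uniformly in
$a\in\R$,
\[
n\pk{X>u,\ Z\le aX/u}=\big(x^{-1}-\ep s(x)\big)\Phi\big((1+\ep)a\big)+O(\ep^2).
\]
\end{lemma}

\prooflem{le1}
The left side equals $n\bP(u)\,\E g(R)$, where $g(r)=\Phi(ar)$ and $R\ge1$ has
the law of $X/u$ given $X>u$. We have $u^{-2}=\ep+O(\ep^2)$ and
$(u^2-b_n^2)/2=\ln x+\ep(\ln x)^2+O(\ep^2)$. Hence \eqref{mills} gives
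\[
n\bP(u)=\frac{\bP(u)}{\bP(b_n)}
=x^{-\ep}e^{-(u^2-b_n^2)/2}\big(1+O(\ep^2)\big)=x^{-1}-\ep s(x)+O(\ep^2).
\]
From $t\varphi(t)=-\varphi'(t)$ and \eqref{mills},
\[
\E R=\frac{\varphi(u)}{u\bP(u)}=1+\ep+O(\ep^2),\qquad
\E R^2=\E R+u^{-2}=1+2\ep+O(\ep^2).
\]
Thus $D=R-(1+\ep)$ satisfies $\E D=O(\ep^2)$ and $\E D^2=O(\ep^2)$. For all
$a\in\R$ and $r\ge1$,
\[
|g'(r)|\le|ar|\varphi(ar)\le1,\qquad |g''(r)|\le|ar|^3\varphi(ar)\le1.
\]
Taylor's formula at $1+\ep$ now yields
$|\E g(R)-g(1+\ep)|\le|\E D|+\E D^2=O(\ep^2)$. \qed

\begin{lemma}\label{le2}
For $|\rho_n|<1$ put $\mu_n=\lambda_n(1-\ep\lambda_n^2)^{-1/2}$, and define
$p_n,q_n$ by
\begin{equation}\label{pq}
p_n+q_n=(1+\ep)(x^\ep+y^\ep)\mu_n,\qquad
p_n-q_n=(1+\ep)\frac{y^\ep-x^\ep}{\ep\mu_n}.
\end{equation}
Then, uniformly in $\rho_n\in(-1,1)$,
\begin{equation}\label{key}
-n\ln F(u,v)=\big(x^{-1}-\ep s(x)\big)\Phi(p_n)
+\big(y^{-1}-\ep s(y)\big)\Phi(q_n)+O(\ep^2).
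\end{equation}
\end{lemma}

\prooflem{le2}
Split the event $\{\max(X/u,Y/v)>1\}$ according to which ratio is larger. Ties
have probability zero, so this gives \eqref{cut}. Write
$Y=\rho_nX+\sqrt{1-\rho_n^2}\,Z$ with $Z$ standard Gaussian and independent of
$X$. Then $Y/v\le X/u$ is equivalent to $Z\le aX/u$, where
\[
a=\frac{v-\rho_nu}{\sqrt{1-\rho_n^2}}
=\frac{v+u}{2}\sqrt{\frac{1-\rho_n}{1+\rho_n}}
+\frac{v-u}{2}\sqrt{\frac{1+\rho_n}{1-\rho_n}}.
\]
Since $\rho_n=1-2\ep\lambda_n^2$, we have
$\sqrt{(1-\rho_n)/(1+\rho_n)}=\mu_n/b_n$, and so $(1+\ep)a=p_n$. Exchanging $x$
and $y$ turns $p_n$ into $q_n$. Lemma \ref{le1}, applied to both terms of
\eqref{cut}, therefore shows that $n(1-F(u,v))$ equals the right side of
\eqref{key}. In particular it is bounded, so it differs from $-n\ln F(u,v)$ by
$O(n^{-1})=O(\ep^2)$. \qed

\prooftheo{th2}
By \eqref{HR2} we have $|\rho_n|<1$ for large $n$, and
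$\mu_n=\lambda+\ep(\lambda^3/2-\tau)+o(\ep)$. Hence \eqref{pq} gives
\[
p_n+q_n=p+q+\ep\big(2\lambda+\lambda\ln(xy)+\lambda^3-2\tau\big)+o(\ep),\qquad
p_n-q_n=p-q+O(\ep).
\]
In particular $p_n-p$ and $q_n-q$ are $O(\ep)$. Since $p^2-q^2=2\ln(y/x)$,
\begin{equation}\label{bs}
x^{-1}\varphi(p)=y^{-1}\varphi(q).
\end{equation}
So when we expand $\Phi$ at $p$ and at $q$ in \eqref{key}, only the sum
$p_n+q_n$ enters:
\begin{align*}
-n\ln F(u,v)
&=\big(x^{-1}-\ep s(x)\big)\Phi(p)+\big(y^{-1}-\ep s(y)\big)\Phi(q)\\
&\qquad+x^{-1}\varphi(p)\,(p_n+q_n-p-q)+O(\ep^2)\\
&=-\ln H_\lambda(\ln x,\ln y)-\ep\,\kappa(x,y,\lambda,\tau)+o(\ep).
\end{align*}
Exponentiating proves \eqref{main}. \qed

\begin{remark}
For linear normalization, with thresholds $b_n+(\ln x)/b_n$ and
$b_n+(\ln y)/b_n$, replace $x^\ep$ and $y^\ep$ by $1+\ep\ln x$ and $1+\ep\ln y$.
Then $(u^2-b_n^2)/2=\ln x+\ep(\ln x)^2/2$, so $s(x)$ becomes
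$x^{-1}(\ln x+(\ln x)^2/2)$. Nothing else changes, and the same proof gives
Theorem 2.1 of Hashorva et al.\ (2016).
\end{remark}

The other three theorems also follow from Lemma \ref{le2}. In proving a limit at
a fixed point $(x,y)$ we may assume $|\rho_n|<1$. Indeed, $F(u,v)$ is continuous
in the correlation on $[-1,1]$. A value $\rho_n=\pm1$ can thus be moved into
$(-1,1)$ while changing $F^n(u,v)$ and $\lambda_n$ by at most $n^{-1}=O(\ep^2)$,
which affects neither the hypotheses nor the limits.

\prooftheo{th1}
Under \eqref{HR} we have $\mu_n\to\lambda$; for $\lambda=\infty$ use
$\mu_n\ge\lambda_n$. By \eqref{pq}, the pair $(p_n,q_n)$ tends to $(p,q)$ if
$0<\lambda<\infty$, and to $(\infty,\infty)$ if $\lambda=\infty$. If
$\lambda=0$, it tends to $(\infty,-\infty)$, $(0,0)$ or $(-\infty,\infty)$
according as $x<y$, $x=y$ or $x>y$. In each case \eqref{key} gives
$F^n(u,v)\to H_\lambda(\ln x,\ln y)$. As functions of $(x,y)$ these are
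distribution functions of laws on $[0,\infty)^2$, and the limit is continuous.
The convergence is therefore uniform, by P\'olya's theorem.

Conversely, assume \eqref{first}, and let $\lambda'\in[0,\infty]$ be a
subsequential limit of $\lambda_n$. The first part, applied along that
subsequence at $x=y=1$, gives $e^{-2\Phi(\lambda')}=e^{-2\Phi(\lambda)}$. Hence
$\lambda'=\lambda$. \qed

\prooftheo{th3}
The hypothesis says that $\lambda_n^2/\ln b_n\to\infty$. By \eqref{pq},
$p_n\sim q_n\sim\mu_n\ge\lambda_n$. For large $n$, both $\bP(p_n)$ and
$\bP(q_n)$ are thus at most $e^{-\lambda_n^2/4}=o(\ep)$. So \eqref{key} becomes
\[
-n\ln F(u,v)=x^{-1}+y^{-1}-\ep\big(s(x)+s(y)\big)+o(\ep),
\]
and we exponentiate. \qed

\prooftheo{th4}
The hypothesis says that $\lambda_n=o(\ep)$, so $\mu_n=o(\ep)$. By symmetry let
$x\le y$. If $x=y$, then $p_n=q_n=o(\ep)$ and $\Phi(p_n)+\Phi(q_n)=1+o(\ep)$. If
$x<y$, then $p_n\sim-q_n\sim\ln(y/x)/(2\mu_n)$, so $\bP(p_n)$ and $\Phi(q_n)$
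are $O(\mu_n)=o(\ep)$. In both cases \eqref{key} becomes
\[
-n\ln F(u,v)=x^{-1}-\ep s(x)+o(\ep),
\]
and we exponentiate. \qed

\begin{thebibliography}{99}

\bibitem{AS} Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of
Mathematical Functions}. National Bureau of Standards, Washington.

\bibitem{CW} Cox, D. R. and Wermuth, N. (1991). A simple approximation for
bivariate and trivariate normal integrals. \emph{Internat. Statist. Rev.}
{\bf 59}, 263--269.

\bibitem{FR} Frick, M. and Reiss, R.-D. (2013). Expansions and penultimate
distributions of maxima of bivariate normal random vectors. \emph{Statist.
Probab. Lett.} {\bf 83}, 2563--2568.

\bibitem{H05} Hashorva, E. (2005). Elliptical triangular arrays in the
max-domain of attraction of H\"usler--Reiss distribution. \emph{Statist. Probab.
Lett.} {\bf 72}, 125--135.

\bibitem{H06} Hashorva, E. (2006). On the max-domain of attractions of bivariate
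elliptical arrays. \emph{Extremes} {\bf 8}, 225--233.

\bibitem{HPW} Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order
expansions of distributions of maxima in a H\"usler--Reiss model.
\emph{Methodol. Comput. Appl. Probab.} {\bf 18}, 181--196. arXiv:1402.5608.

\bibitem{HR89} H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random
vectors: between independence and complete dependence. \emph{Statist. Probab.
Lett.} {\bf 7}, 283--286.

\bibitem{LWP} Liao, X., Weng, Z. and Peng, Z. (2016). Second-order asymptotics
on distributions of maxima of bivariate elliptical arrays. arXiv:1608.02091.

\bibitem{MS} Molchanov, I. and Schmutz, M. (2027). H\"usler--Reiss meet
Black--Scholes. arXiv:2612.44673.

\bibitem{N} Nair, K. A. (1981). Asymptotic distribution and moments of normal
extremes. \emph{Ann. Probab.} {\bf 9}, 150--153.

\bibitem{O} Owen, D. B. (1956). Tables for computing bivariate normal
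probabilities. \emph{Ann. Math. Statist.} {\bf 27}, 1075--1090.

\bibitem{WL} Weng, Z. and Liao, X. (2017). Second order expansions of
distributions of maxima of bivariate Gaussian triangular arrays under power
normalization. arXiv:1701.00932.

\bibitem{ZP} Zhou, W. and Peng, Z. (2016). Asymptotic behaviors of bivariate
Gaussian powered extremes. arXiv:1610.06823.

\end{thebibliography}

\end{document}
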